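# How Often Is a Data Point Forgotten? Zero Crossings of Per-Point Errors under Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow one training point instead of the total loss. Whenever its error changes sign, the network fits that point exactly and then loses it again. We count these crossings for gradient flow on $D$ points, with a frozen rate matrix $R=(G^TG)\odot(X^TX)$ and isotropic Gaussian initial errors. For every $R$, we bound the expected count in terms of the point's weight on its slowest channel and the gap above that channel. The leading constant is optimal.

We then take independent random feature and gradient directions, smoothly spread sensitivities, and a point whose sensitivity is bounded away from the smallest. Let $P$ be the number of trained weights.

**Underparameterized** ($P\le D/\log^2D$): the point typically never crosses.

**Overparameterized** ($P=D^{\gamma}$, $\gamma>1$): it decays at its own rate for an explicit logarithmic time, and then crosses $\Theta(\log D)$ times. For $\gamma\ge2$ the count is $(1+o(1))\frac{\log D}{2\pi}$, and the probability of never crossing is $D^{-3/16+o(1)}$.

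**Linear readout, isotropic Gaussian features:** the count is asymptotic to $\frac{\log D}{\pi\sqrt6}$ when the width is a fixed multiple of $D$ larger than one, and to $\frac{\log D}{\pi\sqrt2}$ when the width equals $D$.

## 1 Introduction

The source paper [S] studies training one data point at a time. It shows that coupling can push an individual error upward while the total error falls. Its simulations also show individual errors dipping towards zero and coming back. We ask how often this happens:

> Over the whole of training, how many times is a given point fitted exactly and then lost?

**The Model.** As in [S], the network is $f_W(a)=f_3(Wf_1(a))$ and only $W\in\mathbb R^{M'\times M}$ is trained. Under gradient flow on the squared error, the error vector obeys $\dot e=-2R_te$. Parts I and II freeze $R_t=R$, as the spectral analysis of [S] does. For a linear readout $f_3$ this is exact.

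**Contributions.**

1. **A bound for every rate matrix (Proved, frozen $R$).** The expected count is at most roughly $1/2\pi$ times the geometric mean of two logarithms. One measures how little weight the point has on its slowest channel. The other measures how small the gap above that channel is.
2. **The Hadamard rate matrix (Proved, frozen $R$).** In the random model simulated in [S], we find how long a point keeps its own rate and the order of its crossing count under polynomial overparameterization. From $P=D^2$ on, we find the leading constant and the probability of never crossing.
3. **Linear readouts (Proved, Gaussian features).** We find the leading constants for wide, square and rank-deficient data. Each attains the bound in Item 1.
4. **Extensions (Proved under stated conditions).** For arbitrary targets, a power-law loss curve forces crossings unless the error concentrates on few points. Crossings also survive a small drift of $R_t$.

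**Relation to prior work.** The tools for counting zeros come from the theory of random polynomials. To count over all time, we must control the bottom of the spectrum of $R$ as seen from one data point. That is the main technical work.

**Reading guide.** Part I treats arbitrary rate matrices, Part II random ones, and Part III the extensions.

## 2 Notation

| Entity | Symbol |
|---|---|
| Feature vector and readout gradient | $x_d\in\mathbb R^M$, $g_d\in\mathbb R^{M'}$ |
| Number of trained weights | $P=MM'$ |
| Sensitivity | $\alpha_d=\lVert g_d\rVert^2$ |
| Rate matrix | $R_{dj}=(g_d^Tg_j)(x_d^Tx_j)$ |
| Channels (eigenvalues and unit eigenvectors) | $\lambda_1\le\dots\le\lambda_D$; $v_i$, with entries $v_{di}$ |
| Point error and total error | $e_d(t)$, $\mathcal E(t)=\lVert e(t)\rVert^2$ |
| Coordinate vector | $\mathbf 1_d$ |
| Sign changes of $e_d$ in an interval | $N_d[T_1,T_2]$ |
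| Sign changes over all time | $N_d$ |

Logarithms are natural. "Whp" means with probability tending to one as $D\to\infty$.

## 3 Table of Results

Errors are isotropic and $R$ is frozen. The models and the exponents $\theta_\beta$ are defined in Section 4.

| Rate matrix | Regime | Crossings, to leading order | Probability of none |
|---|---|---|---|
| Hadamard | $P\le D/\log^2D$ | mean $O(\sqrt{P/D})$ | $1-o(1)$ |
| Hadamard | $P=D^\gamma$, $1<\gamma<2$ | mean between $\frac{\gamma-1}{2\pi}\log D$ and $\frac1{2\pi}\log D$ | $o(1)$ |
| Hadamard | $P=D^\gamma$, $\gamma\ge2$ | $\frac1{2\pi}\log D$ | $D^{-3/16+o(1)}$ |
| Linear | $M/D\to y>1$ | $\frac1{\pi\sqrt6}\log D$ | $D^{-\frac23\theta_{3/2}+o(1)}$ |
| Linear | $D-M+1=D^{\zeta}$, $0\le\zeta<1$ | $\frac{1-\zeta}{\pi\sqrt2}\log D$ | $D^{-2(1-\zeta)\theta_{1/2}+o(1)}$ |

## 4 The Model

With $R$ frozen, $e(t)=e^{-2tR}e(0)$. Part I allows either of two sources of randomness. Each comes with a *learning curve* $L$.

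**Setting I (Isotropic errors).** $R$ is any positive semidefinite matrix and $e(0)\sim N(0,I)$. Put
$$L(t)=\mathbb E\,e_d(t)^2=\sum_iv_{di}^2e^{-4\lambda_it}.$$

**Setting II (Gaussian data).** The readout is linear and the $x_d$ are independent $N(0,\Sigma)$, for any $\Sigma$. The targets are a fixed linear function of $x_d$ plus i.i.d. centered Gaussian noise, possibly zero. The initial weights are independent of the data and noise, and $e(0)\neq0$ almost surely. Put $L(t)=\mathcal E(t)/\mathcal E(0)$. Probabilities are conditional on this observed curve.

In both settings $L(t)=\int e^{-4\lambda t}\,d\mu(\lambda)$ for a finitely supported probability measure $\mu$ on $[0,\infty)$. We write:

- $\bar\lambda$ for the mean of $\mu$, which equals $R_{dd}$ in Setting I;
- $\lambda_*$ for its smallest atom, and $w$ for the mass of that atom;
- $\delta$ for the distance from $\lambda_*$ to the next atom.

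**The Hadamard model.** The vectors $x_j$ and $g_j/\sqrt{\alpha_j}$ are all independent and uniform on their unit spheres. The sensitivities are $\alpha_j=A\big(\frac{j-1}{D-1}\big)$, for a fixed $A\in C^1[0,1]$ with $A>0$ and $A'>0$. Write $a=A(0)$ and $b=A(1)$. We follow a point $d\ge c_0D$, for a fixed $c_0>0$.

With $A$ linear, this is the model of [S, Section 12]. The overparameterized experiment there has $P=D^2$.

**The linear model.** $R=X^TX$, where $X$ has independent $N(0,1/M)$ entries.

**Persistence exponents.** Let $Y_\beta$ be the centered stationary Gaussian process with correlation $\operatorname{sech}^\beta(s/2)$. Then
$$\Pr(Y_\beta>0\text{ on }[0,\Lambda])=e^{-(\theta_\beta+o(1))\Lambda}\qquad(\Lambda\to\infty),$$
with $0<\theta_\beta<\infty$ [DPSZ, DM]. The value $\theta_1=3/16$ was derived in [PS] and proved in [FTZ].

## 5 Related Work

**Per-example dynamics.** Toneva et al. [T+] measured how often examples pass from correctly to incorrectly classified. Daga and Ramu [DR] study the shapes of such traces. Our crossings are a regression analogue of these events. The decomposition of the error into channels appears in [A+] and [S]. We know of no earlier count of the zeros of an individual training error.

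**Counting zeros.** The Descartes–Laguerre rule gives $N_d\le D-1$. A polynomial with $D$ terms and standard Gaussian coefficients has $O(\sqrt D)$ real zeros on average, and this is tight [JPSZ]. Our bound allows unequal variances, and it is $O(\log D)$ whenever $1/w$ and $\bar\lambda/\delta$ are polynomial in $D$. Theorem 1.1 is the classical Kac–Rice formula [EK] applied to our process.

**Power laws.** The link between power laws, the processes $Y_\beta$ and logarithmically many zeros is known for random polynomials and the heat equation [DPSZ, SM, DM]. Theorem 1.4 is a version of that mechanism, and its use of Slepian's inequality follows those papers.

**Eigenvalue gaps.** Bounding a gap by deleting a row and applying anti-concentration is a standard idea; see [NTV].

# Part I: The Learning Curve Counts the Crossings

**Theorem 1 (Every Rate Matrix).** In Setting I or II, the following hold.

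1. **Exact count.**
$$\mathbb E N_d[T_1,T_2]=\frac1{2\pi}\int_{T_1}^{T_2}\sqrt{(\log L)''(t)}\,dt.$$
2. **Finite time.**
$$\mathbb E N_d[0,T]\le\frac1{2\pi}\sqrt{\Big(1+\log\frac1{L(T)}\Big)\log(1+4\bar\lambda T)}.$$
3. **All time.** If $\mu$ has at least two atoms and $H=\log(1/w)$, then
$$\mathbb E N_d\le\frac1{2\pi}\sqrt{(H+1)\log\Big(1+(H+2)\frac{\bar\lambda-\lambda_*}{\delta}\Big)}+\frac{\sqrt{1-w}}{2\pi}.$$
4. **Scaling laws.** Fix $\beta>0$. Take a sequence of models and intervals with $\Lambda=\log(T_2/T_1)\to\infty$. Suppose that
$$L(t)=(1+o(1))\,K e^{-4\lambda t}t^{-\beta}\quad\text{uniformly on }[T_1/2,\,2T_2],$$
where $K>0$ and $\lambda\in[0,\lambda_*]$ may vary along the sequence. Then
$$\frac{N_d[T_1,T_2]}{\Lambda}\to\frac{\sqrt\beta}{2\pi}\ \text{ in }L^1,\qquad \Pr(N_d[T_1,T_2]=0)=e^{-(\theta_\beta+o(1))\Lambda}.$$

Throughout, $\psi=\log L$. Under the probability measure proportional to $e^{-4\lambda t}d\mu(\lambda)$, the mean of $\lambda$ is $-\psi'(t)/4$ and its variance is $\psi''(t)/16$.

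## 6 Counting and Bounding

*Proof of Theorem 1.1–1.3.*

**Step 1: A Gaussian process.** In Setting I, $e_d$ is a centered Gaussian process with covariance $L\big(\frac{t+t'}2\big)$.

In Setting II, let $O$ be an independent Haar orthogonal $D\times D$ matrix. Replace $X$ by $XO^T$ and rotate the noise vector by $O$. This preserves their joint law and the curve $L$, and it replaces $e(t)$ by $Oe(t)$. Hence, given $L$, the signs of $e_d$ have the same law as those of $\xi^Te(t)$ for an independent $\xi\sim N(0,I)$. Given the path $e$, this process is Gaussian with covariance
$$e(t)^Te(t')=\mathcal E\big(\tfrac{t+t'}2\big).\tag{1}$$
So the two settings have the same sign process.

If $\mu$ has one atom, there are no zeros. Otherwise the process and its derivative are jointly nondegenerate at each time, so almost surely every zero is simple and is a sign change. By [EK], the expected density of zeros is
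$$\frac1\pi\sqrt{\partial_t\partial_{t'}\log L\big(\tfrac{t+t'}2\big)\Big|_{t'=t}}=\frac{\sqrt{\psi''(t)}}{2\pi}.$$

**Step 2: Finite time.** We may assume $\bar\lambda>0$. Put $t_0=1/(4\bar\lambda)$. Since $\psi(0)=0$, $\psi'(0)=-4\bar\lambda$ and $\psi'\le0$,
$$\int_0^T(t+t_0)\psi''\,dt=(T+t_0)\psi'(T)+1-\psi(T)\le1+\log\frac1{L(T)}.$$
Also $\int_0^Tdt/(t+t_0)=\log(1+4\bar\lambda T)$. Cauchy–Schwarz gives Item 2.

**Step 3: All time.** Translating $\mu$ does not change $\psi''$, so assume $\lambda_*=0$. Then $L\ge w$. Apply Step 2 with $T=(H+2)/(4\delta)$ to obtain the first term.

For $t\ge T$, the function $\lambda^2e^{-4\lambda t}$ decreases on $\lambda\ge\delta$. Therefore
$$\psi''(t)\le16\,\frac{1-w}{w}\,\delta^2e^{-4\delta t},\qquad \int_T^\infty\sqrt{\psi''}\,dt\le\frac2e\sqrt{1-w}.\qquad\square$$

## 7 Scaling Laws

*Proof of Theorem 1.4.*

**Step 1: Curvature.** The function $\ell(t)=e^{4\lambda t}L(t)$ is a positive mixture of nonincreasing exponentials. Hence $\ell$ and $-\ell'$ are convex.

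For any choice of $t\in[T_1,T_2]$ along the sequence, $\ell(yt)/(Kt^{-\beta})\to y^{-\beta}$ on $[1/2,2]$. When convex functions converge to a differentiable limit, their derivatives converge in the interior. Using this twice gives
$$t^2\psi''(t)\to\beta\quad\text{uniformly on }[T_1,T_2].\tag{2}$$
By Theorem 1.1, the expected count is $(\sqrt\beta/2\pi+o(1))\Lambda$.

**Step 2: Correlations.** The correlation between times $t$ and $t'=te^s$ is
$$\varrho(t,t')=\exp\Big(\psi\big(\tfrac{t+t'}2\big)-\tfrac12\psi(t)-\tfrac12\psi(t')\Big).$$
Fix $\varepsilon\in(0,1)$. By (2), eventually $\psi+(1-\varepsilon)\beta\log t$ is convex on $[T_1,T_2]$ and $\psi+(1+\varepsilon)\beta\log t$ is concave there. So $\varrho$ lies between $\operatorname{sech}^{(1+\varepsilon)\beta}(s/2)$ and $\operatorname{sech}^{(1-\varepsilon)\beta}(s/2)$. Since $\log\cosh$ is convex and vanishes at zero,
$$\operatorname{sech}^\beta\big((1+\varepsilon)s/2\big)\le\varrho(t,t')\le\operatorname{sech}^\beta\big((1-\varepsilon)s/2\big).\tag{3}$$

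**Step 3: No crossing.** Slepian's inequality says that raising the correlations of a centered unit-variance Gaussian process raises its probability of staying positive. By (3), our probability of staying positive lies between those of $Y_\beta$ on intervals of lengths $(1+\varepsilon)\Lambda$ and $(1-\varepsilon)\Lambda$. The probability of no crossing is twice as large. Let $\varepsilon\to0$.

**Step 4: Concentration.** Fix $\Delta>0$ and sample at the times $T_1e^{j\Delta}$ in $[T_1,T_2]$. Two consecutive samples have opposite signs with probability $\arccos(\varrho)/\pi$. This tends uniformly to
$$p_\Delta=\frac1\pi\arccos\operatorname{sech}^\beta(\Delta/2).$$
By (3), the covariance of two such indicators tends to zero with their separation, uniformly along the sequence. Their sum therefore has variance $o(\Lambda^2)$, and so equals $(p_\Delta/\Delta+o(1))\Lambda$ in probability.

This sum is at most $N_d[T_1,T_2]$, and $p_\Delta/\Delta\to\sqrt\beta/2\pi$ as $\Delta\to0$. So $Z=N_d[T_1,T_2]/\Lambda$ is at least $c-o(1)$ in probability and has mean $c+o(1)$, where $c=\sqrt\beta/2\pi$. The identity
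$$\mathbb E|Z-c|=\mathbb E(Z-c)+2\,\mathbb E(c-Z)_+\tag{4}$$
completes the proof. $\square$

The next lemma passes from a window of time to all of training.

**Lemma 1.** Fix $\beta,\kappa>0$ and put $c=\kappa\sqrt\beta/2\pi$. Take a sequence of models indexed by $D$. Suppose there are $m=m_D\ge D^{-O(1)}$ such that, for every $\varepsilon>0$,
$$\mu[\lambda_*,\lambda_*+h]=(1+o(1))\,mh^\beta\quad\text{uniformly for }D^{-\kappa+\varepsilon}\le h\le D^{-\varepsilon}.\tag{5}$$
Then $N_d\ge(c-o(1))\log D$ whp. If also $\mathbb EN_d\le(c+o(1))\log D$, then
$$N_d/\log D\to c\ \text{ in }L^1,\qquad\Pr(N_d=0)=D^{-\kappa\theta_\beta+o(1)}.$$

*Proof.* Take $T_1=D^\varepsilon$ and $T_2=D^{\kappa-\varepsilon}$. We have
$$e^{4\lambda_*t}L(t)=\int_0^\infty e^{-y}\,\mu\Big[\lambda_*,\lambda_*+\frac y{4t}\Big]\,dy.$$
For $t\in[T_1/2,2T_2]$, apply (5) on the range $D^{-\varepsilon/2}\le y\le D^{\varepsilon/2}$. Smaller $y$ contribute negligibly by monotonicity. Larger $y$ contribute at most $e^{-D^{\varepsilon/2}}$. So the integral is $(1+o(1))\Gamma(\beta+1)m(4t)^{-\beta}$, and Theorem 1.4 applies.

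Letting $\varepsilon\to0$ gives the lower bound on $N_d$ and the upper bound on $\Pr(N_d=0)$. Under the extra hypothesis, (4) gives convergence in $L^1$.

It remains to bound $\Pr(N_d=0)$ from below. The expected number of zeros outside $[T_1,T_2]$ is $O(\varepsilon\log D)$. Cut the outside into $O(\varepsilon\log D)$ intervals, each with at most $1/2$ expected zeros. On each, the process stays positive with probability at least $1/4$.

All correlations are nonnegative, so Slepian's inequality lets us multiply the probabilities for the separate intervals. This gives $\Pr(N_d=0)\ge D^{-\kappa\theta_\beta-O(\varepsilon)}$. $\square$

# Part II: The Life of a Data Point

We now use Setting I with a random $R$, independent of $e(0)$. Each statement holds for $R$ in an event of probability tending to one. Probabilities and expectations inside a statement are over $e(0)$, given $R$.

The proofs obtain such an event for each fixed $\varepsilon>0$. Letting $\varepsilon\to0$ slowly gives a single event.

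**Theorem 2 (The Hadamard Model).**

1. **Underparameterized.** If $P\le D/\log^2D$, then $\mathbb EN_d=O(\sqrt{P/D})$.

For the remaining items, let $P=D^{\gamma+o(1)}$ with $\gamma>1$ fixed. There is no other condition on $M$ and $M'$.

2. **Own rate.** Put
$$t_d=\frac{\log(P/D)}{4(\alpha_d-a)},$$
and fix $\varepsilon\in(0,1)$. For $t\le(1-\varepsilon)t_d$, the decay rate $-\psi'(t)/4$ is $\alpha_d+o(1)$, and whp there is no crossing. For $t\ge(1+\varepsilon)t_d$, the rate is $a+o(1)$.

3. **Logarithmically many crossings.**
$$N_d\ge\Big(\frac{\min(\gamma-1,1)}{2\pi}-o(1)\Big)\log D\ \text{ whp},\qquad\mathbb EN_d\le\Big(\frac1{2\pi}+o(1)\Big)\log D.$$

4. **Exact law.** If $\gamma\ge2$, then $N_d/\log D\to\frac1{2\pi}$ in $L^1$, and $\Pr(N_d=0)=D^{-3/16+o(1)}$.

**Theorem 3 (The Linear Model).**

1. **Wide.** If $M/D\to y\in(1,\infty)$, then
$$\frac{N_d}{\log D}\to\frac1{\pi\sqrt6}\ \text{ in }L^1,\qquad\Pr(N_d=0)=D^{-\frac23\theta_{3/2}+o(1)}.$$
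2. **Square or rank deficient.** If $k=D-M\ge0$ and $k+1=D^{\zeta+o(1)}$ with $0\le\zeta<1$, then
$$\frac{N_d}{\log D}\to\frac{1-\zeta}{\pi\sqrt2}\ \text{ in }L^1,\qquad\Pr(N_d=0)=D^{-2(1-\zeta)\theta_{1/2}+o(1)}.$$

In both cases Theorem 1.3 is an asymptotic equality. Its leading constant $1/2\pi$ therefore cannot be lowered.

## 8 The Slow Channels of the Hadamard Matrix

Put $u_j=(g_j/\sqrt{\alpha_j})\otimes x_j$. These are independent, symmetrically distributed unit vectors with
$$\mathbb E\,u_ju_j^T=I/P,\qquad R_{ij}=\sqrt{\alpha_i\alpha_j}\,u_i^Tu_j.$$
In this section $P=D^{\gamma+o(1)}$ and $\kappa=\min(\gamma-1,1)$. Fix a small $\varepsilon>0$, and put
$$h_0=D^{1+\varepsilon}/P,\qquad\tau=D^{-\varepsilon/3},\qquad K_h=\operatorname{diag}(\alpha_j-a+h).$$

A norm bound on the off-diagonal part of $R$ would resolve the spectrum only to about $\sqrt{D/P}$. We need to reach $D/P$. So we measure the coupling of each point against its distance from the bottom of the spectrum.

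**Lemma 2 (Relative bound).** Whp, for all $h\ge h_0$,
$$(1-\tau)K_h\preceq R-(a-h)I\preceq(1+\tau)K_h.$$
In particular, $a-h_0\le\lambda_1\le a$.

*Proof.* **Step 1: Rescale.** Put $\omega_j=\alpha_j/(\alpha_j-a+h_0)$. For large $D$, the largest weight is $\omega_1=a/h_0\ge1$. Also $\Omega:=\sum_{j\ge2}\omega_j=O(D\log D)$.

Let $Z$ have zero diagonal and off-diagonal entries $\sqrt{\omega_i\omega_j}\,u_i^Tu_j$. Then
$$R-\operatorname{diag}(\alpha_j)=K_{h_0}^{1/2}ZK_{h_0}^{1/2}.$$
Since $K_h\succeq K_{h_0}$, it suffices to prove $\|Z\|\le\tau$.

**Step 2: Reveal one point at a time.** Put
$$p_j=\sum_{i<j}Z_{ij}\mathbf 1_i,\qquad Y_j=p_j\mathbf 1_j^T+\mathbf 1_jp_j^T,\qquad Z^{(j)}=\sum_{i\le j}Y_i.$$
Thus $Z=Z^{(D)}$. Let $\tilde Y_j=Y_j$ if both of the following hold, and let $\tilde Y_j=0$ otherwise:

- $\|Z^{(j-1)}\|\le1$;
- $|u_i^Tu_j|\le\log^2D/\sqrt P$ for all $i<j$.

Both conditions are invariant under $u_j\mapsto-u_j$, so the $\tilde Y_j$ are martingale differences. For $j\ge2$ we have $\omega_j(\omega_1+\Omega)\le2\omega_1\Omega$. Hence
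$$\|\tilde Y_j\|^2\le B^2:=\frac{2\omega_1\Omega\log^4D}{P}=O(D^{-\varepsilon}\log^5D).$$

**Step 3: Variance.** We have $Y_j^2=p_jp_j^T+\|p_j\|^2\mathbf 1_j\mathbf 1_j^T$. On the first $j-1$ coordinates, isotropy gives
$$\mathbb E[p_jp_j^T\mid u_1,\dots,u_{j-1}]=\frac{\omega_j}P\big(\operatorname{diag}(\omega_i)+Z^{(j-1)}\big).$$
So the sum of the conditional expectations of the $\tilde Y_j^2$ has norm at most $\Omega(\omega_1+1)/P+B^2\le2B^2$.

By the matrix Freedman inequality [Tr1], the probability that some partial sum of the $\tilde Y_j$ has norm at least $\tau$ is at most
$$2D\exp\Big(-\frac{\tau^2/2}{2B^2+B\tau/3}\Big)\to0.$$

**Step 4: Remove the truncation.** By concentration on the two spheres, the second condition in Step 2 holds whp for all $j$. If it does, and all the partial sums have norm below $\tau$, then induction on $j$ gives $\tilde Y_j=Y_j$. Hence $\|Z\|\le\tau$.

Taking $h=h_0$ gives $\lambda_1\ge a-h_0$. Finally, $\lambda_1\le R_{11}=a$. $\square$

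**Lemma 3 (The slowest channel).** For a constant $c>0$, whp
$$v_{d1}^2\ge\frac{c}{P\log D},\qquad\lambda_2-\lambda_1\ge\frac1{D^{1+\varepsilon}\log D}.$$

*Proof.* **Step 1: Delete a point.** Fix $j$. Let $R'$ be $R$ without row and column $j$, and let $r'$ be column $j$ without its diagonal entry. Let $(\lambda',v')$ be a bottom eigenpair of $R'$, and put $q=r'^Tv'$.

If $q\ne0$, then $\lambda_1<\lambda'$. Interlacing gives $\lambda'\le\lambda_2$. With coordinate $j$ listed first, $v_1$ is proportional to $\big(1,-(R'-\lambda_1)^{-1}r'\big)$, and
$$\alpha_j-\lambda_1=r'^T(R'-\lambda_1)^{-1}r'\ge\frac{q^2}{\lambda'-\lambda_1}.$$
It follows that
$$\|(R'-\lambda_1)^{-1}r'\|^2\le\frac{\alpha_j-\lambda_1}{\lambda'-\lambda_1}\le\frac{b^2}{q^2}.$$
Therefore
$$\lambda_2-\lambda_1\ge\frac{q^2}{\alpha_j-\lambda_1},\qquad v_{j1}^2\ge\frac{q^2}{q^2+b^2}.\tag{6}$$

**Step 2: The overlap is not small.** We have $q=\sqrt{\alpha_j}\,u_j^Tz$, where $z=\sum_{i\ne j}v'_i\sqrt{\alpha_i}\,u_i$. The vector $z$ is independent of $u_j$. By Lemma 2, whp $\|z\|^2=\lambda'\ge a/2$.

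Write $u_j=(\xi\otimes\xi')/(\|\xi\|\|\xi'\|)$ with $\xi,\xi'$ independent standard Gaussian vectors. Given $z$, the quadratic polynomial $(\xi\otimes\xi')^Tz$ has second moment $\|z\|^2$. The Carbery–Wright inequality [CW] gives
$$\Pr\big(|(\xi\otimes\xi')^Tz|\le s\|z\|\big)\le C\sqrt s.$$
Also $\mathbb E\|\xi\|^2\|\xi'\|^2=P$. Together with Markov's inequality, these give $q^2\ge1/(P\log D)$ whp.

**Step 3: Choose the deleted point.** Taking $j=d$ in (6) gives the first claim. For the second, take the least sensitive point, $j=1$. By Lemma 2, $\alpha_1-\lambda_1\le h_0=D^{1+\varepsilon}/P$. $\square$

Thus $\lambda_*=\lambda_1$, $w=v_{d1}^2$ and $\delta\ge\lambda_2-\lambda_1$.

**Lemma 4 (Weight on the slow channels).** Whp,
$$\int(\lambda-\alpha_d)^2\,d\mu=O(D/P),\tag{7}$$
and (5) holds with $\beta=1$, $\kappa=\min(\gamma-1,1)$ and $m=\Theta(D/P)$.

*Proof.* **Step 1: Remove the point's own rate.** Put $r=(R-\alpha_dI)\mathbf 1_d$. Let $\nu$ and $\nu_0$ be the spectral measures of $r$ under $R$ and under $\operatorname{diag}(\alpha_j)$ respectively. Then $d\nu=(\lambda-\alpha_d)^2d\mu$, and $\nu_0$ puts mass $r_j^2$ at $\alpha_j$.

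For $j\ne d$, write $r_j^2=\alpha_d\alpha_j\chi_j/P$. Given $u_d$, the $\chi_j=P(u_d^Tu_j)^2$ are independent, with mean $1$ and second moment at most $9$. Put $\chi_d=0$. Kolmogorov's maximal inequality on dyadic blocks shows that whp
$$\frac1n\sum_{j\le n}\chi_j=1+o(1)\quad\text{uniformly for }n\ge\log D.$$
In particular $\|r\|^2=O(D/P)$, which is (7).

Put $m_0=a\alpha_dD/(A'(0)P)$. Take any sequence $h$ with $D^{-\kappa+2\varepsilon}\le h\le D^{-\varepsilon}$. Then $h_0=o(h)$ and $Dh\ge D^{2\varepsilon}$. Consequently
$$\begin{aligned}\nu_0[a,a+yh]&=(1+o(1))\,m_0yh&&\text{for each fixed }y>0,\\ \nu_0[a,a+yh]&\le Cm_0yh&&\text{for all }y\ge1.\end{aligned}\tag{8}$$

**Step 2: Compare resolvents.** Put
$$S(h)=\int\frac{d\nu}{\lambda-a+h}=r^T\big(R-(a-h)I\big)^{-1}r,\qquad S_0(h)=r^TK_h^{-1}r.$$
Inversion reverses the order of positive definite matrices, so Lemma 2 gives $S=(1+O(\tau))S_0$ on $[h_0,\infty)$. By (8), $S_0(h)=O(m_0\log D)$. Hence
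$$S(zh)-S_0(zh)=o(m_0)\quad\text{for each fixed }z\ge1.\tag{9}$$

**Step 3: Recover the measure.** Let $\tilde\nu$ be the image of $\nu/(m_0h)$ under $y=(\lambda-a)/h$. It is supported on $[-o(1),\infty)$. For $z>1$, equations (8) and (9) give
$$\int\frac{y+1}{y+z}\,\frac{d\tilde\nu(y)}{(y+1)^2}=\frac{S(h)-S(zh)}{(z-1)m_0}\longrightarrow\int_0^\infty\frac{y+1}{y+z}\,\frac{dy}{(y+1)^2}.$$
Taking $z=2$ shows that the measures $\tilde\nu/(y+1)^2$ have bounded mass.

The functions $(y+1)/(y+z)$ span a dense subspace of $C[-\frac12,\infty]$. Indeed, expanding them at $z=1$ produces every power of $1/(y+1)$. So $\tilde\nu/(y+1)^2$ converges weakly to the measure $dy/(y+1)^2$ on $[0,\infty)$.

Since $|\lambda_1-a|=o(h)$, this gives $\nu[\lambda_1,\lambda_1+h]=(1+o(1))m_0h$. Dividing by $(\lambda-\alpha_d)^2$ gives (5) with $m=m_0/(\alpha_d-a)^2$. The estimate is uniform because the sequence $h$ was arbitrary. $\square$

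## 9 Counting in the Hadamard Model

*Proof of Theorem 2.*

**Item 1.** The nonzero eigenvalues of $R$ are those of $\sum_j\alpha_ju_ju_j^T$. Each summand has norm at most $b$, and the sum has mean at least $(aD/P)I$. By the matrix Chernoff bound [Tr2], the sum is at least $(aD/2P)I$, except with probability $Pe^{-aD/(8bP)}=o(1)$.

Since $\mu$ has mean $\alpha_d$, it gives mass $O(P/D)$ to the nonzero eigenvalues. So $\lambda_*=0$, $1-w=O(P/D)$ and $\bar\lambda/\delta=O(P/D)$. Apply Theorem 1.3.

**Item 2.** Jensen's inequality gives $L(t)\ge e^{-4\alpha_dt}$. For $t\le(1-\varepsilon)t_d$, equation (7) and Lemma 2 then give
$$\frac1{L(t)}\int(\lambda-\alpha_d)^2e^{-4\lambda t}d\mu\le C\frac DP\,e^{4(\alpha_d-\lambda_1)t}=O\big((D/P)^\varepsilon\big).$$
So the rate is $\alpha_d+o(1)$ and $\psi''$ is polynomially small. Since $t_d=O(\log D)$, the expected number of crossings up to this time is $o(1)$.

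Next, split the integral for $L(t_d)$ at $\lambda=\alpha_d-1/\log D$. By (7) and the definition of $t_d$,
$$L(t_d)\le D^{o(1)}\,\frac DP\,e^{-4at_d}.$$
Apply Lemma 4 with $h=D^{-\varepsilon'}$, for arbitrarily small $\varepsilon'$. At $t'=(1+\varepsilon)t_d$ it gives
$$L(t')\ge D^{-o(1)}\,\frac DP\,e^{-4at'}.$$
By convexity of $\psi$,
$$-\frac{\psi'(t')}4\le\frac{\psi(t_d)-\psi(t')}{4(t'-t_d)}\le a+o(1).$$
The rate is nonincreasing and at least $\lambda_1=a-o(1)$. This proves Item 2.

**Items 3 and 4.** By Lemmas 1 and 4, it remains only to prove $\mathbb EN_d\le(\frac1{2\pi}+o(1))\log D$.

Put $c_1=(\alpha_d-a)/2$, which is bounded below, and $T=\log P/(4c_1)$. By Cauchy–Schwarz,
$$\int_0^T\sqrt{\psi''}\,dt\le\sqrt{4\alpha_dT}=O(\sqrt{\log D}).$$
By (7),
$$e^{4\lambda_1T}L(T)\le\mu[0,a+c_1]+e^{-4c_1T}=O(D/P).$$

The curve $L(T+t)/L(T)$ belongs to the probability measure proportional to $e^{-4\lambda T}d\mu$. By Lemma 3, the bottom atom of this measure has mass
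$$\frac{w}{e^{4\lambda_1T}L(T)}\ge\frac{c}{D\log D}.$$
Its gap is at least $D^{-1-o(1)}$, and its mean is at most $b$. Applying Theorem 1.3 to it gives $\mathbb EN_d[T,\infty)\le(\frac1{2\pi}+o(1))\log D$. $\square$

## 10 Counting in the Linear Model

We use four published facts about $R=X^TX$. Let $n(\lambda)$ be the number of eigenvalues at most $\lambda$, and fix any $\varepsilon>0$.

- **(a)** If $M/D\to y>1$, then whp $n(\lambda)$ is within $D^\varepsilon$ of its Marchenko–Pastur prediction for all $\lambda$. Also $\lambda_1$ is within $D^{-2/3+\varepsilon}$ of the left edge [PY].
- **(b)** If $M=D$, the same counting bound holds in a fixed neighborhood of zero [AEK]. The prediction is asymptotic to $\frac2\pi D\sqrt\lambda$ as $\lambda\to0$.
- **(c)** The rescaled gap converges in law to an almost surely positive limit. The rescaled gap is $D^{2/3}(\lambda_2-\lambda_1)$ in case (a) [FS], and $D^2(\lambda_2-\lambda_1)$ in case (b) [RR].
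- **(d)** If $k=D-M\ge1$, the smallest nonzero eigenvalue is at least $s^2k^2/(4D^2)$, except with probability $(Cs)^{k+1}+e^{-cD}$ [RV].

*Proof of Theorem 3.* By rotation invariance, the eigenvectors may be chosen Haar distributed and independent of the eigenvalues. So $v_{di}^2=\xi_i^2/\sum_j\xi_j^2$ for independent standard Gaussians $\xi_i$. By the law of large numbers, whp
$$\mu[0,\lambda]=(1+o(1))\,\frac{n(\lambda)}D\quad\text{uniformly when }n(\lambda)\ge\log D.$$
Also $\bar\lambda=R_{dd}\le2$ whp.

**Wide.** The Marchenko–Pastur density vanishes like a square root at its left edge. So (a) gives (5) with $\beta=3/2$ and $\kappa=2/3$.

Whp $w\ge D^{-1-o(1)}$, and (c) gives $\delta\ge D^{-2/3-o(1)}$. Theorem 1.3 therefore yields
$$\mathbb EN_d\le\Big(\frac{\sqrt{2/3}}{2\pi}+o(1)\Big)\log D.$$
This constant equals $\kappa\sqrt\beta/2\pi=1/(\pi\sqrt6)$. Apply Lemma 1.

**Square or rank deficient.** Add $k$ independent rows to $X$ to make it square. This changes $R$ by a matrix of rank at most $k$, so it changes $n(\lambda)$ by at most $k$. Hence (b) gives (5) with $\beta=1/2$ and $\kappa=2(1-\zeta)$.

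The bottom eigenspace has dimension $\max(k,1)$, so whp $w\ge D^{\zeta-1-o(1)}$. By (c) or (d), $\delta\ge D^{2\zeta-2-o(1)}$. Theorem 1.3 now gives the constant $\sqrt2(1-\zeta)/2\pi$, which again equals $\kappa\sqrt\beta/2\pi$. Apply Lemma 1. $\square$

# Part III: Arbitrary Targets and Moving Matrices

**Theorem 4 (Extensions).**

1. **Forget or concentrate.** Take any frozen $R$ and any $e(0)$. Let $\beta,q,K>0$ and $C\ge1$. Suppose that throughout $[T_1,T_2]$,
$$C^{-1}Kt^{-\beta}\le\mathcal E(t)\le CKt^{-\beta},\qquad\|e(t)\|_1^2\ge qD\,\|e(t)\|_2^2.$$
Then, for some $c=c(\beta,C,q)>0$,
$$\frac1D\sum_dN_d[T_1,T_2]\ge c\log\frac{T_2}{T_1}-1.$$
2. **Small drift preserves the count.** Suppose $\lambda_1<\lambda_2$ and $v_{d1}\ne0$. For almost every $e(0)$ there is $\sigma>0$ with the following property. If $R_t$ is continuous and $\sup_t\|R_t-R\|\le\sigma$, then the solution of $\dot e=-2R_te$ has the same $N_d$ as the frozen solution.
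3. **Polynomially small drift.** The lower bound in Theorem 2.3 holds for every continuous $R_t$ with $\sup_t\|R_t-R\|\le D^{-2}P^{-1/2}$. The path $R_t$ may depend on $e(0)$.

Item 2 applies to the true flow of any $C^2$ readout with $R\succ0$, once the initial error is scaled down enough. Indeed, while $R_t\succeq R/2$ the error decays exponentially, so $W$ and $R_t$ move by $O(\|e(0)\|)$. For small errors this keeps $R_t\succeq R/2$ for all time.

## 11 Proofs of the Extensions

**Item 1.** By (1), for $t<t'$ the cosine of the angle between $e(t)$ and $e(t')$ is at most $C^2(4t/t')^{\beta/2}$. Put $n=\lceil8/q\rceil$. Choose $Q>1$ with $C^2(4/Q)^{\beta/2}\le1/n$.

Take times $t,Qt,\dots,Q^{n-1}t$ in $[T_1,T_2]$. Let $z_1,\dots,z_n$ be the error vectors at these times, normalized to unit length. Then $\|\sum_iz_i\|_2^2\le2n$.

Let $F$ be the set of points at which two of the $z_i$ have opposite signs. Outside $F$ there is no cancellation in the sum, so
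$$n\sqrt{qD}\le\sum_i\|z_i\|_1\le\Big\|\sum_iz_i\Big\|_1+n\sqrt{|F|}\le\sqrt{2nD}+n\sqrt{|F|}.$$
Hence $|F|\ge qD/4$. Sum this over disjoint time blocks of ratio $Q^n$.

**Item 2.** Write $e=pv_1+e_\perp$ with $e_\perp\perp v_1$. Consider the cone $\|e_\perp\|\le\frac12|v_{d1}||p|$. Every nonzero vector in it has $e_d\ne0$. On its boundary,
$$\frac d{dt}\log\frac{\|e_\perp\|}{|p|}\le-2(\lambda_2-\lambda_1)+O(\sigma/|v_{d1}|).$$
So for small $\sigma$, a solution that enters the cone stays in it.

For almost every $e(0)$, the frozen solution lies in the interior of the cone at some time $T$. Its $d$-th coordinate has only simple zeros on $[0,T]$, and none at the endpoints. As $\sigma\to0$, the perturbed solutions converge to it in $C^1[0,T]$, uniformly over the paths $R_t$. So for small $\sigma$ they have the same number of crossings on $[0,T]$, and none later.

**Item 3.** Put $\sigma=D^{-2}P^{-1/2}$, and let $e^0$ be the frozen solution. For $t\le D$, Duhamel's formula gives, whp,
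$$e^{2\lambda_1t}\|e(t)-e^0(t)\|\le(e^{2\sigma t}-1)\|e(0)\|=O\big((DP)^{-1/2}\big).$$
The lower bound was obtained from the signs at $O(\log D)$ sample times, all at most $D$. At each of them, $e^{2\lambda_1t}e^0_d(t)$ is Gaussian with variance at least $w\ge c/(P\log D)$. So whp none of these signs changes. $\square$

## 12 Discussion

**Per-point rates.** Conjecture C2 of [S] proposes that $\alpha_d$ continues to govern the decay of point $d$. In the frozen Hadamard model this holds until time $t_d$ and fails afterwards. By then the mean squared error has fallen to $(D/P)^{\alpha_d/(\alpha_d-a)+o(1)}$.

**Scope and limitations.** The results concern gradient flow. Theorem 4 allows only a small drift of $R$, so feature learning is not covered.

The counts grow slowly: $\log D/2\pi$ is about $2.2$ for a million points. When $\lambda_1$ is bounded below, late crossings occur at exponentially small errors. In the square linear model, and under a pure power-law learning curve, they occur while the errors are only polynomially small.

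## 13 Open Problems

1. **The constant for $1<\gamma<2$.** We conjecture that it is
$$\frac1{2\pi}\Big((\gamma-1)+\sqrt{2/3}\,(2-\gamma)\Big).$$
This is what a square-root edge formed by the lowest $D^2/P$ channels would give. We have proved only the two bounds in Theorem 2.3.
2. **The threshold $P=D$.** Does the Hadamard model share the constant $1/(\pi\sqrt2)$ with the square linear model?
3. **Large drift.** Do the logarithmic laws hold when $R_t$ moves substantially before settling?

## 14 Conclusion

In the overparameterized frozen models studied here, a typical point is fitted and lost again logarithmically many times, although the total error only falls. The curvature of the logarithm of the learning curve gives the expected count, and the slowest channel bounds it. In the Hadamard model with $P=D^\gamma$ and $\gamma\ge2$, a point avoids every crossing only with probability $D^{-3/16+o(1)}$.
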